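# Near-Minimax Reinforcement Learning from Multi-level Episodic Feedback: The Cost of Many Levels Is Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards are hard to specify, an agent can learn from a score in $\{0,\dots,K-1\}$ given at the end of each episode. Elahi et al. (2025) model this score by a softmax of $d$-dimensional trajectory features and bound the regret in terms of the smallest eigenvalue of a data matrix. We remove the eigenvalue condition and determine what the number of levels costs. For bounded logits, we give an algorithm whose regret over $N$ episodes is $\widetilde O\big(K\min\{N,\ d\sqrt N+Kd\}\big)$, where the outer factor $K$ is the range of the score. When $K$ is polynomial in $d$, we prove a lower bound that matches this rate for every $N$, including its additive term, up to logarithms and a factor $K^{\epsilon}$. The algorithm multiplies each observation by a random complex weight. This cancels the dominant bias of the likelihood equations once the sample size is nearly linear in $(K+d)d$.

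## 1. INTRODUCTION

Reinforcement learning (RL) usually assumes a reward for every state-action pair. In many tasks it is easier for a person to judge a finished attempt. Chatterji et al. (2021) formalize this with one binary label per episode, and Elahi et al. (2025) extend their model to $K$ feedback levels. A finer scale says more about each trajectory, but it also brings $Kd$ unknown parameters. We ask how much regret these parameters cause.

The main theorem of Elahi et al. (2025) bounds the regret by $\widetilde O(Ke^{8B}\lambda^{-1}\sqrt N)$ when each weight vector has norm at most $B/K$. Here $\lambda$ is the smallest eigenvalue, over all episodes $n$, of a matrix that can be written as

$$\frac2K\Big(I_K-\frac{\mathbf 1\mathbf 1^\top}{K}\Big)\otimes\frac1n\sum_{t\le n}\phi(\tau^{(t)})\phi(\tau^{(t)})^\top .$$

They assume that this matrix is invertible, but its first factor is singular. On the complement of that kernel its smallest eigenvalue is at most $2/(Kd)$, and the algorithm does not keep it away from zero. Even under a favorable reading, the bound is therefore of order at least $K^2d\,e^{8B}\sqrt N$.

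Results for multinomial logistic bandits avoid the eigenvalue, but their additive terms are at least $K^{5/2}d^2$ in our units. Thus even an optimal $\sqrt N$ term would leave open how long learning takes when there are many levels. Our contributions are as follows:

- We prove regret $\widetilde O(Kd\sqrt N+K^2d)$ for bounded logits, with no eigenvalue condition. The constants are exponential only in a bound $b\le B/K$ on the logits.
- We show that both terms are necessary, the second up to a factor $K^\epsilon$. Under the original norm assumption, with $B\le\min\{K,\sqrt{Kd}\}$, the minimax regret is $\widetilde\Theta(\min\{BN,Kd\sqrt N\})$ for every $N$.
- We introduce a complex-weighted estimator for softmax regression. It applies to any design whose leverage scores are $\widetilde O(1/(K+d))$.

## 2. RELATED WORK

RL from trajectory feedback is studied by Efroni et al. (2021) for linear rewards and by Chatterji et al. (2021) for binary logistic labels. We use the model of Elahi et al. (2025), including its known transitions and non-Markovian policies.

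With a fixed initial state and deterministic transitions, the problem is a multinomial logistic bandit (Amani and Thrampoulidis, 2021). Let $R_2$ be the Euclidean norm of the vector of scores and $\kappa$ the inverse curvature of the softmax. Zhang and Sugiyama (2023) obtain $\widetilde O(R_2Kd\sqrt N+\kappa K^{3/2}d^2)$, and He et al. (2026) reduce the computation by sketching. Lee et al. (2024) improve the first term by $\sqrt K$.

The closest bandit result is that of Boudart et al. (2025). They obtain $\widetilde O(\sigma_\star d\sqrt{KN})$ plus a term of order at least $\kappa R_2K^2d^2$, where $\sigma_\star^2$ is the variance of the score at an optimal action. Their lower bound chooses its own reward vector and parameter, so it does not settle our setting. For bounded logits and scores $0,\dots,K-1$, we have $R_2\asymp K^{3/2}$ and $\sigma_\star\asymp K$, while $\kappa\gtrsim K$. Omitting logarithms and dependence on norm bounds gives the following comparison.

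| Work | Setting | $\sqrt N$ term | Additive term |
|---|---|---|---|
| Elahi et al. (2025) | MDP, eigenvalue condition | at least $K^2d\sqrt N$ | none stated |
| Zhang and Sugiyama (2023) | bandit | $K^{5/2}d\sqrt N$ | at least $K^{5/2}d^2$ |
| Boudart et al. (2025) | bandit | $K^{3/2}d\sqrt N$ | at least $K^{9/2}d^2$ |
| Theorem 1 | MDP | $Kd\sqrt N$ | $K^2d$ |
| Theorem 2 (lower bound) | bandit | $Kd\sqrt N$ | $K^{2-\epsilon}d$ |

Collecting data in phases, so that labels are independent given the design, follows Auer (2002). Li et al. (2017), Jun et al. (2021) and Bae and Lee (2026) use this idea for scalar generalized linear models, the last with a one-step correction. Our removal of high-leverage points is close to the outlier removal of Dunagan and Vempala (2004) and the cores of Ruan et al. (2021). We analyze it with the determinant argument of Abbasi-Yadkori et al. (2011).

Removing bias by adding imaginary Gaussian noise is an idea from measurement-error models (Stefanski and Cook, 1995; Novick and Stefanski, 2002). Our weights play the same role for categorical observations. Other routes to high-order bias removal include the iterated bootstrap (Koltchinskii and Zhilova, 2021) and randomized Taylor series (Chopin et al., 2025).

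## 3. PRELIMINARIES

Consider a finite episodic MDP $(\mathcal S,\mathcal A,\mathbb P,H,\rho)$ with known transitions $\mathbb P$ and known initial distribution $\rho$. Every trajectory $\tau\in\mathcal T$ has a known feature vector $\phi(\tau)\in\mathbb R^d$. There are $K\ge2$ levels, with unknown weights $\mathbf w_0^\star,\dots,\mathbf w_{K-1}^\star\in\mathbb R^d$.

**Assumption 1 (Categorical Feedback).** Given the trajectory $\tau$ and the past, the score satisfies

$$P(y_\tau=i)=\frac{\exp(\mathbf w_i^{\star\top}\phi(\tau))}{\sum_{j=0}^{K-1}\exp(\mathbf w_j^{\star\top}\phi(\tau))}.$$

**Assumption 2 (Bounded Parameters).** For known $B$ and $0<b\le B/K$, and all $i$ and $\tau$,

$$\|\phi(\tau)\|\le1,\qquad \|\mathbf w_i^\star\|\le B/K,\qquad |\mathbf w_i^{\star\top}\phi(\tau)|\le b.$$

With $b=B/K$ the last condition is automatic, and these are exactly Assumptions 1 and 2 of Elahi et al. (2025).

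The reward is $R(\tau)=\mathbb E[y_\tau]$, and a policy has value $V^\pi=\mathbb E_\pi[R(\tau)]$. Let $\Pi$ be the finite set of deterministic history-dependent policies. It contains a policy $\pi^\star$ that is optimal among all policies. If $\pi^{(n)}$ is played in episode $n$, the cumulative regret is

$$\mathcal{CR}(N)=\sum_{n=1}^N\big(V^{\pi^\star}-V^{\pi^{(n)}}\big).$$

We write $\operatorname{avg}_i$ for the average over the $K$ levels. Double bars denote Euclidean and operator norms. For $v\in\mathbb C^K$, let $|v|_2^2=\operatorname{avg}_i|v_i|^2$. Put $r_i=i/(K-1)$ and

$$q_i(a)=\frac{e^{a_i}}{\operatorname{avg}_j e^{a_j}},\qquad F(a)=\operatorname{avg}_i r_iq_i(a),\qquad g_i(a)=q_i(a)\big(r_i-F(a)\big).$$

A trajectory with logits $a$ has reward $(K-1)F(a)$, and $F'(a)[v]=\operatorname{avg}_i g_i(a)v_i$.

The symbol $C$ denotes an absolute constant, and $C_b$ denotes a quantity of the form $Ce^{Cb}$. Both may change from line to line. We set

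$$\beta=1+\frac BK,\qquad L=b+\log\frac{16KdN\beta}{\delta},\qquad \eta=\frac1{c\,e^{cb}(K+d)L^2},$$

where $\delta\in(0,1]$ is the failure probability and $c$ is a sufficiently large absolute constant. Until the proof of Theorem 1, no $C$ or $C_b$ depends on $c$. We may therefore assume, for each of the finitely many $C_b$ that occur there, that

$$C_b(K+d)L^2\eta\le1. \tag{1}$$

## 4. LEARNING FROM MANY FEEDBACK LEVELS

This section presents the algorithm, its regret guarantee and the lower bounds. All proofs are in the supplementary material.

### 4.1 Algorithm Design and Analysis

The algorithm runs in phases. Consider a phase of $n\le N$ episodes, with features $\phi_1,\dots,\phi_n$ and scores $y_1,\dots,y_n$. For a set $I$ of these episodes, let

$$\Sigma_I=\beta^{-2}I_d+\sum_{t\in I}\phi_t\phi_t^\top .$$

Call $I$ *balanced* if $\phi_t^\top\Sigma_I^{-1}\phi_t\le\eta$ for all $t\in I$. Unions of balanced sets are balanced. Hence $\{1,\dots,t\}$ has a largest balanced subset $\mathcal I_t$, possibly empty, and $\mathcal I_t$ grows with $t$. Define the uncertainty of a trajectory by

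$$h_t(\tau)=\phi(\tau)^\top\Sigma_{\mathcal I_t}^{-1}\phi(\tau),\qquad \bar h_t(\tau)=\min\{\eta,h_t(\tau)\}.$$

At the end of the phase we keep only the episodes in $\mathcal I=\mathcal I_n$. Write $\Sigma=\Sigma_{\mathcal I}$, $z(\tau)=\Sigma^{-1/2}\phi(\tau)$, $z_t=\Sigma^{-1/2}\phi_t$ and $\Lambda=\beta^{-2}\Sigma^{-1}$. Then

$$\sum_{t\in\mathcal I}z_tz_t^\top+\Lambda=I_d,\qquad \|z_t\|^2\le\eta\quad(t\in\mathcal I). \tag{2}$$

Let $\mathcal W$ be the space of complex $K\times d$ matrices whose rows add up to the zero vector. The true parameter is the matrix $\Theta^\star\in\mathcal W$ with rows $\Sigma^{1/2}(\mathbf w_i^\star-\operatorname{avg}_j\mathbf w_j^\star)$. The centered logits of $\tau$ are $a^\star(\tau)=\Theta^\star z(\tau)\in[-2b,2b]^K$. We search in the open convex set

$$\mathcal D=\Big\{\Theta\in\mathcal W:\ \big|\operatorname{Re}\big((\Theta z_t)_i-(\Theta z_t)_j\big)\big|<2b+\tfrac12,\ \ |\operatorname{Im}(\Theta z_t)_i|<\tfrac14\ \ \text{for all } i,j \text{ and } t\in\mathcal I\Big\}.$$

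Draw independent weights $\omega_t=2e^{\mathrm i\vartheta_t}$, where $\vartheta_t$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. The estimate $\widehat\Theta$ is the solution in $\mathcal D$ of

$$\Psi(\Theta):=\sum_{t\in\mathcal I}\big(q(\Theta z_t)-\mathbf 1\big)z_t^\top+\Theta\Lambda=\sum_{t\in\mathcal I}\omega_t\,(Ke_{y_t}-\mathbf 1)z_t^\top . \tag{3}$$

If there is no solution, we set $\widehat\Theta=0$.

With all $\omega_t=1$, Equation (3) would be the regularized likelihood equation. Our weights satisfy $\mathbb E\omega=1$ and $\mathbb E\omega^k=0$ for all $k\ge2$. Hence every function $u$ that is holomorphic near the disc $\{|\zeta|\le2\}$ satisfies

$$\mathbb E\,u(\omega)=u(0)+u'(0). \tag{4}$$

On average, a weighted observation therefore acts linearly on the estimate, although $\Psi^{-1}$ is nonlinear. This leads to the following concentration result.

**Lemma 1.** *Suppose that, given the trajectories of the phase, the scores are independent and follow Assumption 1. With probability at least $1-3e^{-L}$, Equation (3) has a unique solution in $\mathcal D$, and $\Delta=\widehat\Theta-\Theta^\star$ satisfies, for all $\tau\in\mathcal T$,*

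$$|\Delta z(\tau)|_2\le Ce^{3b}L\sqrt{(K+d)h_n(\tau)}, \tag{5}$$

$$\big|\operatorname{avg}_i g_i(a^\star(\tau))\,(\Delta z(\tau))_i\big|\le Ce^{4b}L\sqrt{d\,h_n(\tau)}. \tag{6}$$

The logits have errors that grow with $K$, but by (6) their first-order effect on the reward does not. To estimate the reward, let $a=\operatorname{Re}\widehat\Theta z(\tau)$, and let $\tilde a$ be $a$ with each coordinate clipped to $[-2b,2b]$. Define

$$\frac{\widehat R(\tau)}{K-1}=\begin{cases}F(\tilde a)+F'(\tilde a)[a-\tilde a],&h_n(\tau)\le\eta,\\[2pt] 1/2,&h_n(\tau)>\eta.\end{cases} \tag{7}$$

The confidence width is given by the increasing concave function

$$\psi(x)=c\,e^{4b}L\sqrt{dx}+\min\big\{x/\eta,\ b\sqrt{x/\eta}\big\}.$$

**Lemma 2.** *On the event of Lemma 1, $|\widehat R(\tau)-R(\tau)|\le(K-1)\,\psi(\bar h_n(\tau))$ for all $\tau\in\mathcal T$.*

---

**Algorithm 1: Policy Elimination with Complex Weights**

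Set $\Pi_0=\Pi$. For $j=0,1,2,\dots$, until $N$ episodes have been played:

1. Start a phase of $n=2^j$ episodes with no data.
2. In episode $t$ of the phase, play a policy in $\arg\max_{\pi\in\Pi_j}\mathbb E_\pi[\bar h_{t-1}(\tau)]$.
3. Compute $\widehat R$ from (3) and (7). Let $\widehat V^\pi=\mathbb E_\pi[\widehat R(\tau)]$ and $\varepsilon_j=(K-1)\psi(10dL/2^j)$.
4. Set $\Pi_{j+1}=\{\pi\in\Pi_j:\ \widehat V^\pi\ge\max_{\pi'\in\Pi_j}\widehat V^{\pi'}-2\varepsilon_j\}$.

---

Step 2 ignores the scores of the current phase, so the hypothesis of Lemma 1 holds. It also makes the uncertainty small for every surviving policy.

**Lemma 3.** *In a completed phase $j$ of length $n$, with probability at least $1-e^{-L}$,*

$$\max_{\pi\in\Pi_j}\mathbb E_\pi[\bar h_n(\tau)]\le 10dL/n .$$

Combining the three lemmas gives our main result.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies*

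$$\mathcal{CR}(N)\le CK\Big[e^{4b}d\sqrt{NL^3}+e^{Cb}L^4\min\Big\{(K+d)d,\ b\sqrt{(K+d)dN}\Big\}\Big].$$

*In addition, $\mathcal{CR}(N)\le KN\min\{1,b\}$ always.*

For $b=O(1)$ the regret is $\widetilde O(K\min\{N,d\sqrt N+Kd\})$. Under the original assumption this covers every $B=O(K)$, whereas the earlier bound is exponential in $B$.

### 4.2 Lower Bounds

An instance consists of an MDP, features in $\mathbb R^d$, and weights satisfying Assumptions 1 and 2. Only the weights are hidden from the learner.

**Theorem 2.** *Let $d,K\ge2$ and $N\ge1$. In each case below, every algorithm has the stated expected regret on some instance.*

**(a)** *Let $B=Kb$, and let $m$ be a positive integer with $m\le\min\{d/2,\lceil K/4\rceil\}$ and $4m-3\le e^{b/2}$. Then*

$$\mathbb E\,\mathcal{CR}(N)\ge C^{-1}K\min\big\{N,\ bN,\ d\sqrt{mN}\big\}.$$

**(b)** *Let $b=1$ and $B=K\sqrt d$. If $k\ge2$ is an integer and $Ck^{2k+1}\log d\le K\le(d/2k^2)^k$, then*

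$$\mathbb E\,\mathcal{CR}(N)\ge C^{-1}k^{-k-2}K\min\big\{N,\ dK^{1-1/k}\big\}.$$

**(c)** *Let $b=1$ and $B=K$. For each integer $k\ge2$ there is a constant $C(k)$ such that, if $2^k$ divides $K$ and $C(k)\le K\le d^{2k-2}$, then*

$$\mathbb E\,\mathcal{CR}(N)\ge C(k)^{-1}K\min\big\{N,\ d\sqrt K\big\}.$$

Part (a) with $m=1$ matches the leading term of Theorem 1. Larger $m$ shows that a leading term $Kd\sqrt N$ must carry a factor $e^{\Omega(b)}$. Part (b) nearly matches the additive term. Part (c) shows that the bound $\widetilde O(Kd\sqrt N)$ alone fails for suitable $K\gg d^2$, even under the original assumption with $B=K$.

**Corollary 1.** *Let $\mathfrak M$ be the minimax expected regret over instances with given $N$, $K$, $d\ge2$, $B$ and $b$.*

1. *Fix $\alpha,\epsilon>0$. If $b=1$, $B=K\sqrt d$ and $K\le d^\alpha$, then for every $N$,*
$$\Omega_{\alpha,\epsilon}\big(K^{1-\epsilon}\min\{N,d\sqrt N+Kd\}\big)\le\mathfrak M\le\widetilde O\big(K\min\{N,d\sqrt N+Kd\}\big).$$
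2. *If $b=B/K$ and $B\le\min\{K,\sqrt{Kd}\}$, then $\mathfrak M=\widetilde\Theta(\min\{BN,Kd\sqrt N\})$ for every $N$.*

## 5. CONCLUSION AND FUTURE WORK

For bounded logits, and with regret measured relative to the range of the score, $K$ feedback levels add about $Kd$ to the $d\sqrt N$ regret of binary feedback. When $K$ is polynomial in $d$, no algorithm can lower either exponent in this additive cost.

Our guarantees are statistical. Algorithm 1 optimizes over sets of history-dependent policies, and we do not claim an efficient implementation. We have not optimized the exponents in $b$, and for large $b$ the cited bandit bounds can be smaller. Under the original assumption with $B=K$ and $K\gg d$, our bounds on the additive term, $K^{3/2}d$ and $K^2d$, do not match. Closing this gap and treating unknown transitions remain open.

## A. Supplementary Material

We use two preliminary facts. First, for real $a$, let $p=q(a)/K$. Differentiation gives $F''(a)[u,v]=\mathbb E_p[(r-\mathbb E_pr)(u-\mathbb E_pu)(v-\mathbb E_pv)]$. Hence

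$$|F''(a)[u,v]|\le\max_iq_i(a)\,|u|_2\,|v|_2 . \tag{8}$$

The second fact is a form of the rectangular matrix Freedman inequality.

**Lemma 4 (Tropp, 2011).** *Let $X_1,\dots,X_m$ be complex $d_1\times d_2$ martingale differences with $\|X_k\|\le M$. Suppose that $\sum_k\mathbb E_{k-1}[X_kX_k^*]$ and $\sum_k\mathbb E_{k-1}[X_k^*X_k]$ have norm at most $v$ almost surely. Then, for $s>0$, with probability at least $1-(d_1+d_2)e^{-s}$, every partial sum has norm at most $\sqrt{2vs}+Ms$.*

### A.1 Proof of Lemma 1

Condition on the trajectories. Episode indices $s,t$ range over $\mathcal I$. For $K\times d$ matrices $U,U'$ with rows $u_i,u'_i$, define

$$|U|_p=\big(\operatorname{avg}_i\|u_i\|^p\big)^{1/p},\qquad |U|_\infty=\max_i\|u_i\|,\qquad \langle U,U'\rangle=\operatorname{avg}_iu_i^\top u_i' .$$

The pairing is bilinear, with no conjugation.

We start at $\Theta^\star$, add the noise of one observation at a time to $\Psi(\Theta^\star)$, and follow the solution. Steps 1 and 2 show that each move is well defined. Steps 3 and 4 bound its mean and variance. Steps 5 and 6 add the moves up.

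**Step 1: the derivative of $\Psi$.** Let $\Theta\in\mathcal D$ and $a=\Theta z_t$. Write $q=q(a)$ and $q^\circ=q(\operatorname{Re}a)$. Every $e^{a_i}$ has argument in $(-1/4,1/4)$. Therefore

$$e^{-2b-1/2}\le q_i^\circ\le e^{2b+1/2},\qquad q_i^\circ\le|q_i|\le2q_i^\circ,\qquad|\arg q_i|<\tfrac12 .$$

In particular, $\operatorname{Re}q_i\ge q_i^\circ/2$ and $\operatorname{Re}(q_iq_j)\ge q_i^\circ q_j^\circ/2$. With $\mu=\operatorname{avg}_jq_jv_j$,

$$q'(a)[v]_i=q_i(v_i-\mu),\qquad q''(a)[v,v]_i=q_i\big((v_i-\mu)^2-\operatorname{avg}_jq_jv_j^2+\mu^2\big).$$

It follows that

$$|q''(a)[v,v]_i|\le C_b\big(|v_i|^2+|v|_2^2\big). \tag{9}$$

If $\operatorname{avg}_iv_i=0$, then

$$\operatorname{Re}\operatorname{avg}_i\bar v_i\,q'(a)[v]_i=\tfrac12\operatorname{avg}_{i,j}\operatorname{Re}(q_iq_j)|v_i-v_j|^2\ge\tfrac12\min_{x\in\mathbb C}\operatorname{avg}_iq_i^\circ|v_i-x|^2\ge\tfrac14e^{-2b}|v|_2^2 .$$

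Let $J=\Psi'(\Theta)$. It maps $\mathcal W$ to $\mathcal W$ and is symmetric for $\langle\cdot,\cdot\rangle$. By the last display and (2),

$$\operatorname{Re}\langle\bar U,JU\rangle\ge\tfrac14e^{-2b}|U|_2^2\qquad(U\in\mathcal W). \tag{10}$$

We claim that there is a constant $\Gamma=C_b$ such that, for all $G\in\mathcal W$,

$$|J^{-1}G|_2\le4e^{2b}|G|_2,\qquad|J^{-1}G|_p\le\Gamma|G|_p\quad(p=1,2,\infty). \tag{11}$$

The first bound follows from (10). For $p=\infty$, let $U=J^{-1}G$, $q_{t,i}=q_i(\Theta z_t)$ and $\mu_t=\operatorname{avg}_jq_{t,j}u_j^\top z_t$. Row $i$ of $JU=G$ reads

$$\Big(\sum_tq_{t,i}z_tz_t^\top+\Lambda\Big)u_i=G_i+\sum_tq_{t,i}\mu_tz_t .$$

The Hermitian part of the matrix on the left is at least $I_d/C_b$. By (2), the sum on the right has norm at most $C_b(\sum_t|\mu_t|^2)^{1/2}\le C_b|U|_2$. Thus $\|u_i\|\le C_b(\|G_i\|+|G|_2)$, which gives the case $p=\infty$.

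For $p=1$, take any $Y$ with $|Y|_\infty\le1$. Subtracting its mean row gives $Y_0\in\mathcal W$ with $|Y_0|_\infty\le2$. Then $|\langle Y,J^{-1}G\rangle|=|\langle J^{-1}Y_0,G\rangle|\le C_b|G|_1$, and duality completes (11).

**Step 2: the inverse of $\Psi$.** Integrating (10) along segments shows that $\Psi$ is injective on $\mathcal D$. This is the classical Noshiro–Warschawski argument. Thus $\Psi(\mathcal D)$ is open in $\mathcal W$, and $\Psi^{-1}$ is holomorphic on it.

Call $\Theta\in\mathcal W$ *near* if $|((\Theta-\Theta^\star)z_t)_i|\le1/8$ for all $i,t$. Put $\varrho=1/(16\Gamma\sqrt\eta)$. We claim that if $\Theta$ is near, $\xi\in\mathcal W$ and $|\xi|_\infty\le\varrho$, then $\Psi(\Theta)+\xi\in\Psi(\mathcal D)$ and

$$\big|\Psi^{-1}(\Psi(\Theta)+\xi)-\Theta\big|_p\le\Gamma|\xi|_p\qquad(p=1,2,\infty). \tag{12}$$

For $p=2$, the factor $\Gamma$ can be replaced by $4e^{2b}$.

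Indeed, follow the curve $x\mapsto\Psi^{-1}(\Psi(\Theta)+x\xi)$ from $x=0$. By (11), its speed is at most $\Gamma|\xi|_p$. While $x\le1$, its logits at the points $z_t$ stay within $1/8+\Gamma\varrho\sqrt\eta=3/16$ of the true ones. At any endpoint $x\le1$ of its interval of definition, the curve therefore has a limit in $\mathcal D$ and can be continued. This proves the claim.

**Step 3: the mean of one move.** Fix a near $\Theta$. Define

$$A_t=(Ke_{y_t}-\mathbf 1)z_t^\top,\qquad M_t=\mathbb EA_t=(q(\Theta^\star z_t)-\mathbf 1)z_t^\top,\qquad\xi_t=\omega_tA_t-M_t .$$

For $|\zeta|\le2$, direct computation gives

$$|\zeta A_t-M_t|_1\le6\sqrt\eta,\qquad|\zeta A_t-M_t|_2\le3\sqrt{K\eta},\qquad|\zeta A_t-M_t|_\infty\le3K\sqrt\eta\le\varrho .$$

The last inequality uses (1). Hence the move $D_t=\Psi^{-1}(\Psi(\Theta)+\xi_t)-\Theta$ is well defined, and

$$|D_t|_1\le C_b\sqrt\eta,\qquad|D_t|_2\le C_b\sqrt{K\eta},\qquad|D_t|_\infty\le C_bK\sqrt\eta . \tag{13}$$

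Let $u(\zeta)=\Psi^{-1}(\Psi(\Theta)-\zeta M_t)$. Given $y_t$, apply (4) to $\zeta\mapsto\Psi^{-1}(\Psi(\Theta)-M_t+\zeta A_t)$. The result is affine in $A_t$, so averaging over $y_t$ gives

$$\mathbb ED_t=u(1)+(\Psi^{-1})'\big(\Psi(\Theta)-M_t\big)[M_t]-\Theta=u(1)-u'(1)-u(0).$$

This vanishes if $M_t=0$. Otherwise $u$ is holomorphic on the disc of radius $\varrho/|M_t|_\infty\ge3$, where $|u'|_\infty\le\Gamma|M_t|_\infty$. Cauchy's estimate gives $|u''|_\infty\le2\Gamma|M_t|_\infty^2/\varrho$ on $[0,1]$. Since $|M_t|_\infty\le e^{2b}\|z_t\|$, Taylor's theorem yields

$$|\mathbb ED_t|_\infty\le C_b\sqrt\eta\,\|z_t\|^2 . \tag{14}$$

This bound has no factor $K$, which is the purpose of the complex weights.

**Step 4: the variance of the moves.** For the same fixed $\Theta$, let

$$v=\sup_{|Y|_2\le1}\sum_t\mathbb E|\langle Y,D_t\rangle|^2 .$$

This is finite by (13). We show that

$$v\le256e^{6b}. \tag{15}$$

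Centering $Y$ leaves the pairing unchanged and does not increase $|Y|_2$, so assume $Y\in\mathcal W$. Put $U=J^{-1}Y$, so that $|U|_2\le4e^{2b}$. Write $\xi_t=JD_t+E_t$, where $E_t$ is the Taylor remainder of $\Psi$. By symmetry of $J$,

$$\langle Y,D_t\rangle=\langle U,\xi_t\rangle-\langle U,E_t\rangle .$$

The first term is the centered version of $\omega_t(Uz_t)_{y_t}$. Each level has probability at most $e^{2b}/K$, so

$$\sum_t\mathbb E|\langle U,\xi_t\rangle|^2\le4e^{2b}\sum_t|Uz_t|_2^2\le64e^{6b}.$$

For the second term, put $\alpha_{s,i}=|(Uz_s)_i|+|Uz_s|_2$. Then $\sum_s\operatorname{avg}_i\alpha_{s,i}^2\le4|U|_2^2\le C_b$. By (9) and convexity of $\mathcal D$,

$$|\langle U,E_t\rangle|\le C_b\sum_s\operatorname{avg}_i\alpha_{s,i}\,|(D_tz_s)_i|^2 .$$

Also, $\sum_s|D_tz_s|_2^2\le|D_t|_2^2\le C_bK\eta$. The Cauchy–Schwarz inequality therefore gives

$$|\langle U,E_t\rangle|^2\le C_bK\eta\sum_s\operatorname{avg}_i\alpha_{s,i}^2\,|(D_tz_s)_i|^2 .$$

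Now $(D_tz_s)_i=\langle Ke_iz_s^\top,D_t\rangle$ and $|Ke_iz_s^\top|_2^2\le K\eta$. By the definition of $v$, we have $\sum_t\mathbb E|(D_tz_s)_i|^2\le K\eta\,v$. Combining these bounds,

$$v\le128e^{6b}+C_b(K\eta)^2v .$$

By (1), the last coefficient is at most $1/2$. This proves (15).

**Step 5: adding the moves.** Bound (15) concerns one fixed $\Theta$. To use it along a moving path, we reveal the observations in random order. This order is used only in the analysis.

Let $m=|\mathcal I|$, and let $t_1,\dots,t_m$ be an independent uniform ordering of $\mathcal I$. Set $\Theta_0=\Theta^\star$. If $\Theta_{k-1}$ is near, form the moves $D_t$ at $\Theta_{k-1}$ and put

$$\Theta_k=\Theta_{k-1}+D_{t_k},\qquad X_k=D_{t_k}-\mathbb E[D_{t_k}\mid\mathcal F_{k-1},t_k].$$

Otherwise put $\Theta_k=\Theta_{k-1}$ and $X_k=0$. Here $\mathcal F_k$ is generated by the first $k$ indices, their scores and their weights.

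The $X_k$ are martingale differences and satisfy the bounds (13). Given $\mathcal F_{k-1}$, the index $t_k$ is uniform on $m-k+1$ indices, whose scores and weights retain their original laws. By (15), for every fixed $Y$,

$$\sum_k\mathbb E_{k-1}|\langle Y,X_k\rangle|^2\le\sum_k\frac{256e^{6b}|Y|_2^2}{m-k+1}\le256e^{6b}L\,|Y|_2^2 . \tag{16}$$

By (14) and $\sum_t\|z_t\|^2\le d$, for every $k$,

$$\Big|\Theta_k-\Theta^\star-\sum_{l\le k}X_l\Big|_\infty\le C_b\,d\sqrt\eta . \tag{17}$$

Apply Lemma 4, with tail parameter $3L$, to the scalar sequence $(X_kz_t)_i$ for each pair $(i,t)$. Its terms are at most $C_bK\eta$ in modulus, and its variance sum is at most $C_bK\eta L$. A union bound and (17) show that, with probability at least $1-e^{-L}$, for all $k,i,t$,

$$|((\Theta_k-\Theta^\star)z_t)_i|\le C_b\big(L\sqrt{K\eta}+LK\eta+d\eta\big)\le\tfrac18 .$$

On this event every $\Theta_k$ is near. Since $\Psi(\Theta^\star)=\sum_tM_t+\Theta^\star\Lambda$,

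$$\Psi(\Theta_m)=\Psi(\Theta^\star)+\sum_t\xi_t=\sum_t\omega_tA_t+\Theta^\star\Lambda .$$

The rows of $\Theta^\star\Lambda$ are $\beta^{-2}\Sigma^{-1/2}(\mathbf w_i^\star-\operatorname{avg}_j\mathbf w_j^\star)$, and they have norm at most $2\le\varrho$. By Step 2, Equation (3) has a unique solution $\widehat\Theta\in\mathcal D$, and $|\widehat\Theta-\Theta_m|_2\le8e^{2b}$. Using (17) and (1),

$$\Delta=\sum_kX_k+Z,\qquad|Z|_2\le9e^{2b}\sqrt d . \tag{18}$$

**Step 6: the two error bounds.** For a unit vector $x\in\mathbb C^K$, apply (16) to the $d$ matrices $\sqrt K\,\bar xe_j^\top$ and add. For a unit vector $x\in\mathbb C^d$, apply it to the $K$ matrices $\sqrt K\,e_ix^\top$ and add. This bounds both variance sums of the matrices $X_k/\sqrt K$ by $256e^{6b}L(K+d)$.

Moreover, $\|X_k\|/\sqrt K\le|X_k|_2\le1$. Lemma 4 with tail parameter $2L$, together with (18), gives

$$\|\Delta\|/\sqrt K\le Ce^{3b}L\sqrt{K+d},$$

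outside a further event of probability $e^{-L}$. Since $\|z(\tau)\|^2=h_n(\tau)$, this proves (5).

For (6), write $g^\tau=g(a^\star(\tau))$. Then $\max_i|g_i^\tau|\le e^{2b}$ and $|g^\tau|_2\le e^b$. Choose $\mathcal T_0\subseteq\mathcal T$ whose features form a net of $\phi(\mathcal T)$ at scale $\gamma=1/(\beta e^b\sqrt{K+d})$, with $|\mathcal T_0|\le(3/\gamma)^d\le e^{dL}$. Also choose a $1/2$-net of the real unit sphere with at most $5^d$ points.

For $\tau_0\in\mathcal T_0$ and $x$ in the sphere net, consider the scalars $\langle g^{\tau_0}x^\top,X_k\rangle$. Their variance sum is at most $256e^{8b}L$ by (16). Each has modulus at most $e^{2b}|X_k|_1\le C_b\sqrt\eta$. Apply Lemma 4 with tail parameter $4dL$, a union bound, (18) and (1). Outside an event of probability $e^{-L}$, all these pairs satisfy

$$|\langle g^{\tau_0}x^\top,\Delta\rangle|\le Ce^{4b}L\sqrt d+C_b\sqrt\eta\,dL+9e^{3b}\sqrt d\le Ce^{4b}L\sqrt d .$$

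The left side is a seminorm in $x$, so the bound extends to all real unit vectors at the cost of a factor $2$.

Finally, every $\tau$ has a net point $\tau_0$ with $|a^\star(\tau)-a^\star(\tau_0)|_2\le2\beta\gamma$. By (8), $|g^\tau-g^{\tau_0}|_2\le2e^{2b}\beta\gamma$. By (5), replacing $g^{\tau_0}$ with $g^\tau$ costs at most $Ce^{4b}L\|z(\tau)\|$. This proves (6). ∎

### A.2 Proof of Lemma 2

Let $\ell\in[-b,b]^K$ be the uncentered logits of $\tau$. The derivative of $x\mapsto F(x\ell)$ is a covariance between $r$ and $\ell$, so its modulus is at most $b/2$. Since $F(0)=1/2$,

$$\Big|\frac{R(\tau)}{K-1}-\frac12\Big|\le\frac{\min\{1,b\}}2 . \tag{19}$$

As $\psi(\eta)\ge\min\{1,b\}$, this settles the case $h_n(\tau)>\eta$.

Now let $h=h_n(\tau)\le\eta$ and $a^\star=a^\star(\tau)$. Then

$$\frac{\widehat R(\tau)-R(\tau)}{K-1}=F'(a^\star)[a-a^\star]+\Big(F(\tilde a)-F(a^\star)-F'(a^\star)[\tilde a-a^\star]\Big)+\big(F'(\tilde a)-F'(a^\star)\big)[a-\tilde a].$$

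By (6), the first term has modulus at most $Ce^{4b}L\sqrt{dh}$.

Put $x=|a-a^\star|_2\le|\Delta z(\tau)|_2$. Since $a^\star$ lies in the clipping box, $|a-\tilde a|_2\le x$ and $|\tilde a-a^\star|_2\le\min\{x,4b\}$. On this box $q_i\le e^{4b}$. By (8), the other two terms contribute at most $C_b\min\{x^2,bx\}$. By (5) and (1), this is at most $\min\{h/\eta,b\sqrt{h/\eta}\}$. ∎

### A.3 Proof of Lemma 3

Let $\Phi(I)=\log\det\Sigma_I$. We first show that

$$\Phi(\mathcal I_t\cup I)-\Phi(\mathcal I_t)\ge\eta|I|\qquad\text{for all }I\subseteq\{1,\dots,t\}\setminus\mathcal I_t . \tag{20}$$

If $I$ is nonempty, then $\mathcal I_t\cup I$ is not balanced. Some point in it has leverage $\ell>\eta$, and this point lies in $I$ because $\mathcal I_t$ is balanced. Removing it lowers $\Phi$ by $-\log(1-\ell)\ge\eta$. Induction on $|I|$ gives (20).

Let $u_t=\bar h_{t-1}(\tau_t)\le\eta$, where $\tau_t$ is the $t$-th trajectory of the phase. Let $P_t=\mathcal I_t\setminus\mathcal I_{t-1}$. If $P_t$ is nonempty, it contains $t$, by maximality of $\mathcal I_{t-1}$.

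- If $P_t=\{t\}$, then $\Phi(\mathcal I_t)-\Phi(\mathcal I_{t-1})=\log(1+h_{t-1}(\tau_t))\ge u_t/2$.
- If $|P_t|\ge2$, apply (20) at time $t-1$ to $P_t\setminus\{t\}$. The increase is at least $\eta(|P_t|-1)\ge\frac12\sum_{s\in P_t}u_s$.

Applying (20) once more to the indices outside $\mathcal I_n$ gives

$$\sum_{t\le n}u_t\le2\big(\Phi(\{1,\dots,n\})-\Phi(\emptyset)\big)\le2d\log(1+n\beta^2)\le4dL .$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\eta^{-1}\sum_{s\le t}(\tfrac12\mathbb E_{s-1}u_s-u_s)\big)$ is a supermartingale. With probability at least $1-e^{-L}$, it follows that

$$\sum_{t\le n}\mathbb E_{t-1}u_t\le8dL+2\eta L\le10dL .$$

For every $\pi\in\Pi_j$, monotonicity of $\mathcal I_t$ and the choice of policy give $\mathbb E_\pi[\bar h_n]\le\mathbb E_\pi[\bar h_{t-1}]\le\mathbb E_{t-1}u_t$. Averaging over $t$ completes the proof. ∎

### A.4 Proof of Theorem 1

There are at most $N$ phases. Apply Lemmas 1 and 3 to each completed phase, conditionally on the earlier phases. All their events hold with probability at least $1-4Ne^{-L}\ge1-\delta$.

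By Lemma 2 and Jensen's inequality, $|\widehat V^\pi-V^\pi|\le\varepsilon_j$ for all $\pi\in\Pi_j$. Hence $\pi^\star$ is never eliminated, and every policy in $\Pi_{j+1}$ is $4\varepsilon_j$-optimal. Phase $0$ costs at most $K$, and phase $j+1$ has at most $2^{j+1}$ episodes. Therefore

$$\mathcal{CR}(N)\le K+8K\sum_{j:\,2^j\le N}\Big(c\,e^{4b}d\sqrt{10L^3\,2^j}+\min\Big\{\frac{10dL}\eta,\ b\sqrt{\frac{10dL\,2^j}\eta}\Big\}\Big).$$

The sum has at most $CL$ terms, and $\sum_j2^{j/2}\le C\sqrt N$. Substituting $\eta$, and absorbing $c$ into the constants, gives the first bound. The second follows from (19). ∎

### A.5 Proof of Theorem 2

In each part we average the regret over random weights. We may then take the learner to be deterministic. Write $f=R/(K-1)$.

**Part (a).** We adapt the hypercube argument for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24). Let

$$k=\lfloor d/2\rfloor,\qquad\mu=4m-3,\qquad\varepsilon=\min\big\{1/10,\ b/2,\ k\sqrt{m/(10N)}\big\}.$$

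The initial state $j$ is uniform on $\{1,\dots,m\}$ and never changes. The horizon is $k$ and the actions are $\pm1$. A trajectory $(j,x)$ with $x\in\{\pm1\}^k$ has feature $(e_j,x/\sqrt k)/\sqrt2$, padded with zeros.

From the pairs of levels $\{i,K-1-i\}$ with $i<\lceil K/4\rceil$, form $m$ disjoint groups of $p=\lfloor\lceil K/4\rceil/m\rfloor\ge K/(8m)$ pairs each. Within each pair, the values of $r$ differ by at least $1/2$. Draw $\sigma_1,\dots,\sigma_m$ independently and uniformly from $\{\pm1\}^k$. A level in group $l$ has weight

$$\sqrt2\,\big((\log\mu)\,e_l,\ \pm\varepsilon\sigma_l/\sqrt k\big),$$

with the plus sign for the upper level of its pair. All other weights are zero. Every weight has norm at most $b$.

Fix the state $j$. Let $s_l=\sigma_l^\top x/k$, $\mu_j=\mu$, and $\mu_l=1$ for $l\ne j$. For some constants $c_l\in[p/2,p]$,

$$f-\frac12=\frac1Z\sum_l\mu_lc_l\sinh(\varepsilon s_l),\qquad Z=K-2pm+\sum_l2p\mu_l\cosh(\varepsilon s_l).$$

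On $[-1,1]^m$ we have $K\le Z\le11p\mu$, and

$$\frac{\partial f}{\partial s_l}=\frac{\varepsilon\mu_l\cosh(\varepsilon s_l)}Z\Big(c_l-2p\big(f-\tfrac12\big)\tanh(\varepsilon s_l)\Big)\in[0.4,\,1.12]\cdot\frac{\varepsilon\mu_lp}Z .$$

Suppose $x$ differs from $\sigma_j$ in $\nu$ coordinates. Along the segment from $x$ to $\sigma_j$, the coordinate $s_j$ increases at rate $2\nu/k$, and no other $s_l$ changes faster. Since $m-1\le\mu/4$,

$$f(j,\sigma_j)-f(j,x)\ge\frac{\varepsilon\nu}{50k}.$$

Flipping one coordinate of $\sigma_j$ changes only the logits of group $j$, each by $2\varepsilon/k$. The KL divergence between two softmax laws is at most half the largest variance of the logit change along the segment joining them. Along this segment, group $j$ has probability at most $1.01/m$ in any state other than $j$. State $j$ itself has probability $1/m$. The divergence over $N$ episodes is thus at most $5N\varepsilon^2/(mk^2)\le1/2$.

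By Pinsker's inequality, the two laws of the history are at total variation distance at most $1/2$. On average over the weights, each episode's policy started from $j$ therefore gets each coordinate of $\sigma_j$ wrong with probability at least $1/4$. The average regret is at least $(K-1)N\varepsilon/200$.

**The MDP for parts (b) and (c).** There is one state, the horizon is $k$, and there are $D=\lfloor d/k\rfloor\ge d/(2k)$ actions. A trajectory is a tuple $I\in\{1,\dots,D\}^k$. Index $kD$ feature coordinates by pairs $(l,a)$, and draw a hidden tuple $I^\star$ uniformly. We hide $I^\star$ using a standard property of parity: uniform signs conditioned on their product remain independent and uniform on every proper subset.

**Part (b).** Let $\phi(I)=k^{-1}\sum_le_{(l,I_l)}$. Put $\chi_i=1$ if $r_i\ge1/2$, and $\chi_i=-1$ otherwise. Given $I^\star$, draw the weights independently and uniformly from $\{\pm1\}^{kD}$, subject to

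$$\prod_{l=1}^k\mathbf w^\star_{i,(l,I_l^\star)}=\chi_i .$$

The logits $a_i(I)$ lie in $[-1,1]$, and the weights have norm at most $\sqrt d$.

*The hidden tuple is better than all others.* Let $\gamma=k^{-k}$. We have

$$\mathbb E\,e^{a_i(I)}=\cosh^k(1/k)+\chi_i\sinh^k(1/k)\,\mathbb 1\{I=I^\star\}.$$

Thus $\operatorname{avg}_i(r_i-\frac12)e^{a_i(I)}$ has mean zero for $I\ne I^\star$. For $I=I^\star$ its mean is at least $\gamma/4$, because $\operatorname{avg}_i|r_i-\frac12|\ge\frac14$.

Since $K\ge Ck^{2k+1}\log d$, Hoeffding's inequality shows that all these averages are within $\gamma/100$ of their means with probability at least $0.99$. Dividing by $\operatorname{avg}_ie^{a_i(I)}\in[1/e,e]$ gives $f(I^\star)-f(I)\ge\gamma/20$ for all $I\ne I^\star$.

*The hidden tuple is hard to find.* Generate each score by rejection sampling. Propose a uniform level $i$, reveal the $k$ entries of its weight used by $I$, and accept with probability $e^{a_i(I)-1}\ge e^{-2}$. The accepted level has the law in Assumption 1.

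Put $\zeta=D/k$, so that $K\le\zeta^k$. Let

$$N'=\min\{N,\lfloor\zeta K^{1-1/k}/800\rfloor\},\qquad M=80N'.$$

The floor is positive because $\zeta K^{1-1/k}\ge K\ge800$. By Markov's inequality, $N'$ episodes need at most $M$ proposals with probability at least $0.9$. Stop after $N'$ episodes or $M$ proposals, whichever comes first.

Say that $I^\star$ is *exposed* if, for some level, all $k$ entries indexed by $I^\star$ have been revealed. Compare with the null model in which all entries are independent uniform signs. Every transcript without exposure has the same probability in both models. Hence so does exposure.

In the null model, $I^\star$ is independent of the transcript. A level proposed $n_i$ times exposes it with conditional probability at most $(n_i/D)^k$. The count $n_i$ is dominated by a binomial variable with mean $M/K$, whose $k$-th moment is at most $k^k(M/K+(M/K)^k)$. Therefore

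$$P(\text{exposure})\le\frac M{\zeta^k}+K\Big(\frac M{K\zeta}\Big)^k\le\frac1{10}+\frac1{100}.$$

Playing $I^\star$ exposes it at the first proposal. With probability at least $3/4$, the reward gap holds and $I^\star$ is not played in the first $N'$ episodes. The average regret is at least $\frac34(K-1)N'\gamma/20$, which proves (b).

**Part (c).** Let $\phi(I)=k^{-1/2}\sum_le_{(l,I_l)}$. Give each sign pattern in $\{\pm1\}^k$ to exactly $n_0=K/2^k$ levels. The assignment is uniform, subject to patterns with product $+1$ going to the upper half of the levels. A level with pattern $\sigma$ has the unit weight $k^{-1/2}\sum_l\sigma_le_{(l,I_l^\star)}$.

A score can be generated in two steps. First draw $\sigma$ with probability proportional to $\exp(k^{-1}\sum_{l:I_l=I_l^\star}\sigma_l)$, independently of the assignment. Then draw a uniform level with that pattern. The product of $\sigma$ has mean zero if $I\ne I^\star$, and mean $\gamma=\tanh^k(1/k)$ if $I=I^\star$.

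The averages of $r$ over the two halves are $\frac12\pm\frac K{4(K-1)}$. The average over the levels of one pattern has variance at most $1/n_0$. For $K\ge C(k)$, with probability at least $0.99$, each such average is within $\gamma/16$ of the average of its half. Then $f(I^\star)-f(I)\ge\gamma/8$ for all $I\ne I^\star$.

Say that an episode *touches* $I^\star$ if $I_l=I_l^\star$ for some $l$. Other episodes give independent uniform scores. Let $M=\lfloor\sqrt{n_0}/10\rfloor$ and $N'=\min\{N,\lfloor c_kd\sqrt K\rfloor\}$, with $c_k>0$ small. Let $\mathcal E$ be the event that, in the first $N'$ episodes, $I^\star$ is not played, at most $M$ episodes touch it, and their scores are distinct.

If all scores are independent and uniform, then

$$P(\mathcal E^c)\le\frac{N'}{D^k}+\frac{N'k}{DM}+\frac{M^2}K\le0.03,$$

where we used $\sqrt K\le d^{k-1}$.

Now fix $I^\star$ and a history in $\mathcal E$ with $M'\le M$ touching episodes. In the true model, the drawn patterns belong to the required halves with probability $2^{-M'}$. Given such patterns, the prescribed distinct levels carry them with probability at least $((n_0-M)/(K/2))^{M'}$. Those levels are then selected with probability $n_0^{-M'}$.

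The product is at least $K^{-M'}(1-M^2/n_0)\ge0.99K^{-M'}$. Hence $\mathcal E$ has probability at least $0.96$ in the true model, and the average regret is at least $0.95(K-1)N'\gamma/8$. ∎

### A.6 Proof of Corollary 1

For the upper bounds, use Theorem 1 with $\delta=1/N$. If $b\le1$, the minimum in that theorem is at most $2Kd$ when $K\ge d$, and at most $\sqrt2\,d\sqrt N$ when $K\le d$. In item 2 we have $b^2(K+d)\le2d$, so it is always at most $\sqrt2\,d\sqrt N$.

Theorem 2(a) with $m=1$ gives the lower bound in item 2. It also gives $\Omega(K\min\{N,d\sqrt N\})$ in item 1.

For the rest of item 1, fix an integer $k>\max\{1,\alpha,1/\epsilon\}$. If $d$ exceeds a constant depending on $\alpha$ and $\epsilon$, and $d<K\le d^\alpha$, then Theorem 2(b) applies. It gives $\Omega_{\alpha,\epsilon}(K^{1-\epsilon}\min\{N,Kd\})$, and we take the larger of the two lower bounds. In all remaining cases $K=O_{\alpha,\epsilon}(d)$. Then $\min\{N,Kd\}\le\sqrt{NKd}=O_{\alpha,\epsilon}(d\sqrt N)$, so Theorem 2(a) suffices. ∎
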